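# Minimax-Optimal One-Pass Learning under Distribution Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner on a data stream often has to follow a drifting concept while reading each item only once. Zhao and Zhou proved a high-probability error bound for this task using DFOP, which is least squares with exponential forgetting. We determine the optimal error in their model. Let $d$ be the dimension, $\gamma$ the drift level and $\sigma$ the noise level. Let $K$ bound the inverse Gram matrix at forgetting factor $\mu$, and let $\kappa$ be the associated condition number. At fixed confidence and in the long run, the minimax squared error has order $\gamma\sigma\sqrt{dK}+\gamma^2\kappa/\mu$. A new one-pass algorithm attains this rate with $O(d^2)$ storage, even when the features depend on the past. For slow drift, DFOP is worse by a factor of order at least $\sqrt\kappa$, whatever its forgetting factor. For features fixed in advance, the minimax rate is the same with $\sqrt\kappa$ in place of $\kappa$. We also give a version that does not need to know $\gamma$, $K$ or $\mu$.

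**Keywords:** one-pass learning, concept drift, minimax rates, instrumental variables

## 1 Introduction

Streaming data pose two difficulties. The stream is too long to store, and the relation between features and labels changes while it is being read. Often there is also feedback, as when a recommender or a controller chooses its next input according to earlier events.

Zhao and Zhou [1] address the first two difficulties with DFOP. Their main theorem (Theorem 2 of [1]) concerns a linear concept $w_t$ with martingale drift and features of norm at most $L$. With $\kappa=KL^2$, and apart from a decaying initial term, it gives
$$
\|\hat w_t-w_t\|\lesssim \kappa\sqrt{\ln(t/\delta)}\left(\frac{\sigma\sqrt\mu}{L}+\frac{\gamma}{\sqrt\mu}\right) \tag{1}
$$
with probability $1-\delta$. The factor $\kappa$ is costly. On a long stream it is at least of order $d$, and correlated features can make it much larger.

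In this paper we find out how much of this cost is necessary. We propose Decorrelated One-Pass learning (DOP), which weights each item by an instrument computed from the features seen so far. The table gives the squared error at fixed confidence, for slow drift and the best tuning.

| Result | Squared error |
|---|---|
| DFOP, bound (1) | $\kappa^{3/2}\,\gamma\sigma\sqrt K\,\ln t$ |
| DFOP, later techniques (Section 2) | $\sqrt\kappa\,\gamma\sigma\sqrt{dK}$, up to logarithms |
| DFOP, any forgetting factor (Theorem 4) | $\Omega(\sqrt\kappa\,\gamma\sigma\sqrt{dK})$ |
| **DOP (Theorem 1)** | $O(\gamma\sigma\sqrt{dK})$ |
| Any estimator (Theorem 3) | $\Omega(\gamma\sigma\sqrt{dK})$ |

For faster drift a second term dominates. We determine it too, and show that feedback multiplies it by $\sqrt\kappa$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the algorithm and its guarantee. Section 5 gives lower bounds and treats the choice of parameters, and Section 6 concludes. Proofs are in the appendix.

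## 2 Related Work

**Tracking with Forgetting.** The analysis in [1] builds on that of Guo, Ljung and Priouret [2]. That line of work gives moment bounds and small-gain approximations for adaptive filters under stochastic excitation conditions [3, 4]. The scaling $\gamma\sigma$ of the squared error is classical there. Our question is the worst-case dependence on dimension and conditioning when the features have no mixing property.

Weighted least squares was later analyzed with self-normalized inequalities [5, 6]. Combine such an inequality for the noise with the Cauchy–Schwarz inequality for the drift. Up to logarithms, this bounds the squared error of DFOP by $\sigma^2dK\mu+\gamma^2\kappa/\mu$. It is the best guarantee we know how to obtain from earlier work in this model, and it gives the second row of the table. Like (1), our bounds concern each fixed time. Time-uniform statements are discussed in [7].

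**Nonstationary Learning.** Discounting also gives optimal dynamic regret in online regression [8, 9]. Regret measures cumulative prediction loss, rather than the current parameter error. Tracking bounds for stochastic gradient methods [10] assume strong convexity at every step. For deterministic drift and full-rank batches of fixed features, Demidovich and Richtárik [11] attain the minimax risk up to a squared condition number.

**Adaptively Collected Data.** The closest algorithmic idea is the $W$-decorrelation of Deshpande, Mackey, Syrgkanis and Taddy [12]; see also [13, 14]. It builds predictable weights for inference on a constant parameter. We take from [12] the form of the weights and a telescoping argument for their variance. We add a discounted recursion that is replenished at every step, and an analysis under drift that uses only the constant $K$.

## 3 Preliminaries

The stream obeys
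$$
y_t=x_t^{\top}w_{t-1}+\epsilon_t,\qquad w_t=w_{t-1}+s_t,\qquad x_t,w_t\in\mathbb R^d .
$$
Norms are Euclidean or spectral, and $\|u\|_R^2=u^\top Ru$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout, $\sigma,\gamma>0$, $\delta\in(0,1/2]$ and $\ell=\ln(2/\delta)$.

**Definition 1** (admissible stream). There is a filtration $(\mathcal F_t)$ to which $w_t$ and $\epsilon_t$ are adapted. The feature $x_t$ is $\mathcal F_{t-1}$-measurable, with $\|x_t\|\le L$. For all $a\in\mathbb R$,
$$
\mathbb E[s_t\mid\mathcal F_{t-1}]=0,\qquad
\mathbb E[e^{\|s_t\|^2/\gamma^2}\mid\mathcal F_{t-1}]\le e,\qquad
\mathbb E[e^{a\epsilon_t}\mid\mathcal F_{t-1}]\le e^{a^2\sigma^2/2}.
$$

These are the sub-Gaussian martingale conditions of [1]. The filtration is implicit there, and we use a single one for all three sequences.

In the normalization used in its analysis, DFOP with forgetting factor $\mu\in(0,1)$ is
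$$
R_t=(1-\mu)R_{t-1}+\mu x_tx_t^\top,\qquad
\hat w^{\rm D}_t=\hat w^{\rm D}_{t-1}+\mu R_t^{-1}x_t\,(y_t-x_t^\top\hat w^{\rm D}_{t-1}).
$$
We take $\hat w_0^{\rm D}=0$ and $R_0=L^2I$, so that $R_t\preceq L^2I$ for all $t$.

**Definition 2** (excitation). Let $\mathcal X_t(\mu,K)$ be the event that $\|R_k^{-1}\|\le K$ for all $0\le k\le t$. Put $\kappa=KL^2$, which is at least $1$ on this event.

This $K$ is the constant in Theorem 2 of [1]. A smaller $R_0$ only increases that constant, so our choice of $R_0$ does not restrict the upper bounds for DOP.

## 4 Decorrelated One-Pass Learning

In DFOP, the drift $s_k$ enters the error at time $t$ through the matrix $(1-\mu)^{t-k}R_t^{-1}R_k$. When the features turn, this matrix can have norm of order $\sqrt\kappa$. To avoid the amplification, we solve the instrumental-variable equation
$$
\sum_{k\le t}\lambda^{t-k}z_k\,(y_k-x_k^\top w)=0 .
$$
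The instruments $z_k$ are predictable, and they steer $\sum_k\lambda^{t-k}z_kx_k^\top$ toward the identity.

### 4.1 Algorithm

> **Algorithm 1: DOP**
>
> **Input:** step size $\eta\in(0,1/L^2]$ and forgetting factor $\nu\in(0,1)$.
>
> Set $\lambda=1-\nu$, $A_0=0$ and $b_0=0$. For $t=1,2,\dots$:
>
> 1. $z_t=\eta\,[(1-\lambda^t)I-\lambda A_{t-1}]\,x_t$.
> 2. $A_t=\lambda A_{t-1}+z_tx_t^\top$ and $b_t=\lambda b_{t-1}+z_ty_t$.
> 3. Output $\hat w_t=A_t^{-1}b_t$, or $0$ if $A_t$ is singular.

Each item is used once, and the storage is $O(d^2)$. Under the conditions of Theorem 1, $A_t$ is invertible from time $1/\nu$ on. After one inversion, the Sherman–Morrison formula gives $O(d^2)$ time per item.

### 4.2 Theoretical Guarantee

We start with two standard concentration bounds.

**Lemma 1.** *Consider an admissible stream, and let $B_k\in\mathbb R^{d\times d}$ and $a_k\in\mathbb R^d$ be $\mathcal F_{k-1}$-measurable.*

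*(i) If $\|B_k\|\le2\lambda^{t-k}$ for all $k\le t$, then $\|\sum_{k\le t}B_ks_k\|\le7.5\,\gamma\sqrt{\ell/\nu}$ with probability at least $1-\delta/2$.*

*(ii) Fix $v>0$. The event that both $\|\sum_{k\le t}a_ka_k^\top\|\le v$ and $\|\sum_{k\le t}a_k\epsilon_k\|>2\sigma\sqrt{v(d+\ell)}$ has probability at most $\delta/2$.*

Let $G_k=I-\eta x_kx_k^\top$. It is classical that excitation makes products of these matrices contract. We need the correct rate under Definition 2.

**Lemma 2.** *Suppose $\mathcal X_t(\mu,K)$ holds and $\eta\le\mu/L^2$. Then for $1\le i\le j\le t$,*
$$
\|G_iG_{i+1}\cdots G_j\|\le\frac2{\sqrt3}\Big(1-\frac{\eta}{16K}\Big)^{j-i+1}.
$$

This contraction controls both $A_t$ and the noise matrix $S_t=\sum_{k\le t}\lambda^{2(t-k)}z_kz_k^\top$ on every sample path.

**Lemma 3.** *We always have $\|A_t\|\le2$ and $\|S_t\|\le2\eta$. Under the conditions of Lemma 2,*
$$
\|A_t-(1-\lambda^t)I\|\le 20K\nu/\eta,\qquad \|S_t\|\le40K\nu .
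$$

We can now state the main result. Write
$$
\Psi=\gamma\sigma\sqrt{K\ell(d+\ell)} .
$$

**Theorem 1.** *Consider an admissible stream with arbitrary $w_0$. Let $\eta\le\mu/L^2$, $\nu\le\eta/(160K)$ and $t\ge1/\nu$. With probability at least $1-\delta$, if $\mathcal X_t(\mu,K)$ holds then*
$$
\|\hat w_t-w_t\|\le26\,\sigma\sqrt{K\nu(d+\ell)}+15\,\gamma\sqrt{\ell/\nu}. \tag{2}
$$
*In particular, the choice $\eta=\mu/L^2$ and $\nu=\min\big\{\frac{\mu}{160\kappa},\ \frac\gamma\sigma\sqrt{\frac{\ell}{K(d+\ell)}}\big\}$ gives*
$$
\|\hat w_t-w_t\|^2\lesssim\Psi+\gamma^2\kappa\ell/\mu .
$$

**Remark.** To compare with (1) term by term, take $\eta=\mu/L^2$ and $\nu=\mu/(160\kappa)$. Then (2) has order
$$
\sqrt{d+\ell}\;\frac{\sigma\sqrt\mu}{L}+\sqrt{\kappa\ell}\;\frac{\gamma}{\sqrt\mu}.
$$
The factor $\kappa$ becomes $\sqrt d$ in the noise term and $\sqrt\kappa$ in the drift term. The dependence on $t$ and $w_0$ disappears. Here $d\le2\kappa$, because taking the trace of $R_t$ gives $d\le\kappa+\kappa(1-\mu)^td$. The price is a burn-in of $1/\nu$ steps, during which one can use the output of DFOP.

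When the features are fixed in advance, the second term can be reduced further. It suffices to average the iterates of DFOP, in the spirit of Polyak and Juditsky [15].

**Theorem 2.** *Consider an admissible stream with deterministic features for which $\mathcal X_t(\mu,K)$ holds. Let $\nu\le\mu/(4\sqrt\kappa)$, $\lambda=1-\nu$, $\bar w_0=0$ and $\bar w_k=\lambda\bar w_{k-1}+\nu\hat w_k^{\rm D}$. With probability at least $1-\delta$,*
$$
\|\bar w_t-w_t\|\le2\lambda^t\|w_0\|+2\sigma\sqrt{K\nu(d+\ell)}+7.5\,\gamma\sqrt{\ell/\nu}.
$$
*For $w_0=0$ and the best such $\nu$, this gives $\|\bar w_t-w_t\|^2\lesssim\Psi+\gamma^2\sqrt\kappa\,\ell/\mu$.*

## 5 Comparisons

We compare these guarantees first with arbitrary estimators and then with DFOP. In Sections 5.1 and 5.2 we assume
$$
d\ge2,\qquad \mu\le\frac1{18d},\qquad\kappa\ge500\,d. \tag{3}
$$
Thus a forgetting period $1/\mu$ contains at least $18d$ items, and $\kappa$ exceeds its smallest possible order $d$ by a constant factor.

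### 5.1 Comparison with All Estimators

Let $\mathcal C_t$ be the class of admissible streams with $w_0=0$ on which $\mathcal X_t(\mu,K)$ holds almost surely. Let $\mathcal M_t$ be the infimum of $r^2$ such that some estimator $\hat w$ satisfies $\Pr(\|\hat w-w_t\|>r)\le\delta$ throughout $\mathcal C_t$. The estimator may be randomized, may store all of $(x_k,y_k)_{k\le t}$, and may know all parameters. Define $\mathcal M_t^{\rm det}$ in the same way for the subclass with deterministic features.

**Theorem 3.** *Assume (3) and $\delta\le10^{-4}$. For all sufficiently large $t$,*
$$
\mathcal M_t^{\rm det}\asymp\Psi+\frac{\gamma^2\sqrt\kappa\,\ell}{\mu},
\qquad
\Psi+\frac{\gamma^2(\kappa+\sqrt\kappa\,\ell)}{\mu}\lesssim\mathcal M_t\lesssim\Psi+\frac{\gamma^2\kappa\ell}{\mu}.
$$
*In particular, at $\delta=10^{-4}$,*
$$
\mathcal M_t\asymp\gamma\sigma\sqrt{dK}+\frac{\gamma^2\kappa}{\mu},
\qquad
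\mathcal M_t^{\rm det}\asymp\gamma\sigma\sqrt{dK}+\frac{\gamma^2\sqrt\kappa}{\mu}.
$$

So DOP is optimal at fixed confidence for every noise and drift level. If $\gamma\le\sigma\mu\sqrt K/\kappa$, its dependence on $\delta$ is optimal as well. The stream that forces the term $\gamma^2\kappa/\mu$ has features that react to past drift. They remain exciting, yet one component of the concept is independent of everything observed.

### 5.2 Comparison with DFOP

No sharper analysis of DFOP could give Theorem 1.

**Theorem 4.** *Assume (3), and run DFOP with any forgetting factor $\nu\in(0,1)$. For all sufficiently large $t$, there is a stream in $\mathcal C_t$ on which, with probability at least $1/2$,*
$$
\|\hat w_t^{\rm D}-w_t\|^2\gtrsim\sqrt\kappa\;\gamma\sigma\sqrt{dK}.
$$

### 5.3 Parameter Study

The tuning in Theorem 1 uses $\gamma$, $K$ and $\mu$. We remove this requirement by intersecting confidence sets, following Lepski's principle [16]. Only $\sigma$ and $L$ are needed.

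Fix an integer $J\ge1$ and put $\ell_J=\ln(2J^2(J+1)/\delta)$. Run one copy $c$ of DOP for each pair $(\eta,\nu)=(2^{-i}/L^2,2^{-j})$ with $1\le i,j\le J$. Each copy also keeps its matrix $S_t$. The storage is $O(J^2d^2)$, independent of $t$.

At time $t$, call a copy *usable* if its matrix $A_t$ is invertible with $\|A_t^{-1}\|\le2$. Let $v_c$ be the smallest element of $\{2^{-m}/L^2:0\le m\le J\}$ that is at least its $\|S_t\|$. Such an element exists by Lemma 3. Put
$$
r_c=4\sigma\sqrt{v_c(d+\ell_J)},\qquad q_c=15\sqrt{\ell_J/\nu_c}.
$$
The output $\check w_t$ is the $w$-part of a solution to the convex program
$$
\min_{w,\ g\ge0}\ g\quad\text{subject to}\quad\|w-\hat w_{t,c}\|\le r_c+g\,q_c\ \text{ for all usable }c .
$$

**Theorem 5.** *Consider an admissible stream and let $N=\min\{t,2^J\}$. With probability at least $1-\delta$, simultaneously for all $(\mu,K)$ such that $\mathcal X_t(\mu,K)$ holds and $N\ge640\kappa/\mu$,*
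$$
\|\check w_t-w_t\|^2\lesssim\frac{\sigma^2K(d+\ell_J)}{N}+\gamma\sigma\sqrt{K\ell_J(d+\ell_J)}+\frac{\gamma^2\kappa\,\ell_J}{\mu}.
$$

In particular, $K$ may be the realized value $\max_{k\le t}\|R_k^{-1}\|$, as in [1].

## 6 Conclusion

We determined the minimax error of tracking in the model of Zhao and Zhou, and attained it in one pass with $O(d^2)$ storage. Least squares with forgetting cannot reach this error, because it amplifies drift when the features turn. Predictable instruments remove the amplification.

One gap remains. With feedback and fast drift, the coefficient of $\gamma^2/\mu$ lies between $\kappa+\sqrt\kappa\,\ell$ and $\kappa\ell$, so its exact dependence on the confidence level is open. We have not optimized the constants or tested the method empirically.

# Appendix

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

(i) We use Theorem 2.1 of Juditsky and Nemirovski [17], in the Euclidean form quoted as Theorem 1 of [1]. If $\xi_k$ are martingale differences with $\mathbb E[e^{\|\xi_k\|^2/g_k^2}\mid\mathcal F_{k-1}]\le e$ for constants $g_k$, then for $r\ge0$,
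$$
\Pr\Big\{\Big\|\sum_k\xi_k\Big\|\ge\sqrt2(1+r)\Big(\sum_kg_k^2\Big)^{1/2}\Big\}\le e^{-r^2/3}.
$$
Take $\xi_k=B_ks_k$, $g_k=2\gamma\lambda^{t-k}$ and $r=\sqrt{3\ell}$. Then $\sum g_k^2\le4\gamma^2/\nu$. Since $\ell\ge\ln4$, we have $2\sqrt2(1+\sqrt{3\ell})\le7.5\sqrt\ell$.

(ii) Let $M=\sum a_k\epsilon_k$ and $\mathcal E=\{\|\sum a_ka_k^\top\|\le v\}$. Iterated conditioning gives, for every $u\in\mathbb R^d$,
$$
\mathbb E\exp\Big(u^\top M-\frac{\sigma^2}2\sum_k(u^\top a_k)^2\Big)\le1 .
$$
Hence $\mathbb E[e^{u^\top M}1_{\mathcal E}]\le e^{\sigma^2v\|u\|^2/2}$. Integrating over $u\sim\mathcal N(0,I/(2\sigma^2v))$ yields $\mathbb E[e^{\|M\|^2/(4\sigma^2v)}1_{\mathcal E}]\le2^{d/2}$. By Markov's inequality, the probability in question is at most $2^{d/2}e^{-d-\ell}\le\delta/2$. ∎

### A.2 Proof of Lemma 2

We add a filtered excitation term to the squared norm, a device familiar from strict Lyapunov functions [18]. Put
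$$
V_k(u)=\|u\|^2+\frac{\eta}{3\mu}\|u\|_{R_k}^2,\qquad\text{so that}\qquad\|u\|^2\le V_k(u)\le\tfrac43\|u\|^2 .
$$
Let $p=x_k^\top u$ and $u'=G_ku=u-\eta px_k$. From $\eta L^2\le\mu<1$ and $\|x_k\|_{R_{k-1}}\le L^2$ we get
$$
\|u'\|^2\le\|u\|^2-\eta p^2,\qquad|x_k^\top u'|\le|p|,\qquad\|u'\|_{R_{k-1}}\le\|u\|_{R_{k-1}}+\mu|p| .
$$
The last two inequalities and Young's inequality give
$$
\begin{aligned}
\|u'\|_{R_k}^2&\le(1-\mu)\Big[\big(1+\tfrac\mu2\big)\|u\|_{R_{k-1}}^2+\big(1+\tfrac2\mu\big)\mu^2p^2\Big]+\mu p^2\\
&\le\big(1-\tfrac\mu2\big)\|u\|_{R_{k-1}}^2+3\mu p^2 .
\end{aligned}
$$
In $V_k(u')$ the terms in $p^2$ cancel. Since $R_{k-1}\succeq I/K$,
$$
V_k(u')\le V_{k-1}(u)-\frac\eta6\|u\|_{R_{k-1}}^2\le\Big(1-\frac{\eta}{8K}\Big)V_{k-1}(u).
$$
Iterate from $k=i$ to $k=j$ and take square roots. This bounds $G_j\cdots G_i$, whose transpose is the product in the lemma. ∎

### A.3 Proof of Lemma 3

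Define $C_k=(1-\lambda^k)I-\lambda A_{k-1}$ and $D_k=(1-\lambda^k)I-A_k$. The algorithm gives
$$
D_0=0,\qquad C_k=\lambda D_{k-1}+\nu I,\qquad z_k=\eta C_kx_k,\qquad D_k=C_kG_k .
$$
Therefore $C_k=\nu\sum_{j=0}^{k-1}\lambda^jG_{k-j}\cdots G_{k-1}$, where the empty product is $I$.

Let $\beta=\max_{k\le t}\|C_k\|$. Since $\|G_k\|\le1$, we have $\|D_t\|\le\beta\le1$, and so $\|A_t\|\le2$. Under the conditions of Lemma 2,
$$
\beta\le\frac{2}{\sqrt3}\cdot\frac{16K\nu}{\eta}\le\frac{20K\nu}{\eta}.
$$
It remains to prove $\|S_t\|\le2\eta\beta$.

Since $G_k^2\preceq G_k$, we have $D_kD_k^\top\preceq C_kC_k^\top-z_kz_k^\top/\eta$. Also,
$$
\lambda^2D_{k-1}D_{k-1}^\top=(C_k-\nu I)(C_k-\nu I)^\top\succeq C_kC_k^\top-2\nu\beta I .
$$
Together these give
$$
z_kz_k^\top/\eta\preceq\lambda^2D_{k-1}D_{k-1}^\top-D_kD_k^\top+2\nu\beta I .
$$
Multiply by $\lambda^{2(t-k)}$ and sum over $k$. The terms in $D$ telescope to $-D_tD_t^\top\preceq0$, and $\nu\sum_k\lambda^{2(t-k)}\le1$. Hence $S_t\preceq2\eta\beta I$. ∎

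### A.4 Proof of the Theorem

Substituting the model into the updates gives
$$
b_k-A_kw_k=\lambda(b_{k-1}-A_{k-1}w_{k-1})+z_k\epsilon_k-A_ks_k .
$$
Since $A_0=0$ and $b_0=0$,
$$
b_t-A_tw_t=\sum_{k\le t}\lambda^{t-k}z_k\epsilon_k-\sum_{k\le t}\lambda^{t-k}A_ks_k .
$$
Both $z_k$ and $A_k$ are $\mathcal F_{k-1}$-measurable, and $\|A_k\|\le2$. By Lemma 1, for each fixed $v>0$ the following holds with probability at least $1-\delta$:
$$
\|S_t\|\le v\ \text{ and }\ \|A_t^{-1}\|\le2
\quad\Longrightarrow\quad
\|\hat w_t-w_t\|\le4\sigma\sqrt{v(d+\ell)}+15\gamma\sqrt{\ell/\nu}. \tag{4}
$$
On $\mathcal X_t(\mu,K)$, Lemma 3 gives $\|S_t\|\le40K\nu$. It also shows that the smallest singular value of $A_t$ is at least $1-e^{-1}-1/8>1/2$. Taking $v=40K\nu$ in (4) proves (2). The second claim follows by substitution. ∎

## B Proof of Theorem 2

Put $\tilde w_k=\hat w_k^{\rm D}-w_k$, $P_k=R_k^{-1}$ and $s_0=w_0$. As in [1],
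$$
R_k\tilde w_k=(1-\mu)R_{k-1}\tilde w_{k-1}+\mu x_k\epsilon_k-R_ks_k ,
$$
and therefore
$$
\tilde w_k=\mu P_k\sum_{i=1}^k(1-\mu)^{k-i}x_i\epsilon_i-P_k\sum_{i=0}^k(1-\mu)^{k-i}R_is_i. \tag{5}
$$
The averaged error satisfies $\bar w_k-w_k=\lambda(\bar w_{k-1}-w_{k-1})-\lambda s_k+\nu\tilde w_k$. Hence
$$
\bar w_t-w_t=\sum_{i=1}^ta_i\epsilon_i-\sum_{i=0}^tB_is_i,
$$
with coefficients that are deterministic because the features are.

*Drift.* Let $T=(1-\mu)^{k-i}R_i$, so that $T\preceq R_k$. Then
$$
\|P_kT\|\le\|P_k^{1/2}\|\,\|P_k^{1/2}T^{1/2}\|\,\|T^{1/2}\|\le\sqrt\kappa\,(1-\mu)^{(k-i)/2}.
$$
Since $\nu\le\mu/4$, we have $\sqrt{1-\mu}/\lambda\le1-\mu/4$. Thus
$$
\|B_i\|\le\lambda^{t-i}+\nu\sqrt\kappa\sum_{k=i}^t\lambda^{t-k}(1-\mu)^{(k-i)/2}\le\lambda^{t-i}\Big(1+\frac{4\nu\sqrt\kappa}{\mu}\Big)\le2\lambda^{t-i}.
$$

*Noise.* We have $a_i=\nu\mu\sum_{k=i}^t\lambda^{t-k}(1-\mu)^{k-i}P_kx_i$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
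$$
\sum_i(u^\top a_i)^2\le\nu^2\sum_k\lambda^{2(t-k)}\sum_{i\le k}\mu(1-\mu)^{k-i}(u^\top P_kx_i)^2\le\nu^2\sum_k\lambda^{2(t-k)}u^\top P_ku\le K\nu .
$$
Lemma 1 now gives the first claim. For the second, take $\nu=\min\{\frac{\mu}{4\sqrt\kappa},\frac\gamma\sigma\sqrt{\frac{\ell}{K(d+\ell)}}\}$. ∎

## C Proof of Theorem 3

The upper bounds are Theorems 1 and 2. For the lower bounds it suffices to obtain each term separately, since $\mathcal M_t\ge\mathcal M_t^{\rm det}$ and $\Psi\asymp\gamma\sigma\sqrt K(\ell+\sqrt{d\ell})$.

In this section the noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of everything else. Since $\delta\le10^{-4}$, a standard normal $Z$ satisfies
$$
\Pr\big(\sqrt\ell/2<|Z|\le\sqrt\ell\big)\ge\sqrt{\ell/(2\pi)}\,e^{-\ell/2}>28\delta. \tag{6}
$$

### C.1 Two Designs

We check excitation with a *window criterion*. Suppose that, for some $n\le1/(2\mu)$, every $n$ consecutive features satisfy $\mu\sum x_kx_k^\top\succeq(2/K)I$. Then $\mathcal X_t(\mu,K)$ holds. Indeed $(1-\mu)^n\ge1/2$, so $R_0$ covers the times $k\le n$, and the last $n$ features cover all later times.

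**Cyclic design.** The features cycle through $ae_1,\dots,ae_d$, where $a^2=8d/K\le L^2$. The criterion holds with $n=d\lfloor1/(2\mu d)\rfloor\ge1/(4\mu)$.

**Rotating design.** Put $h=\lfloor1/(18\mu)\rfloor$ and $\alpha=15/\sqrt\kappa$. By (3), $h\ge d$, $\mu h\ge1/36$ and $\alpha\le1/2$. Divide time into blocks of three phases with $h$ steps each, aligned so that a block ends at $t$.

- In phases 1 and 2, the features cycle through $Le_3,\dots,Le_d$. They are zero if $d=2$.
- In phase 3 of block $j$, the feature is $Lu_j$. Here $u_j$ is a unit vector in the plane $\Pi={\rm span}(e_1,e_2)$, obtained by rotating $u_{j-1}$ through the angle $\zeta_j\alpha$, with $\zeta_j=\pm1$.

Every $9h$ consecutive steps contain two full consecutive blocks. On $\Pi^\perp$, they contribute at least $2\mu hL^2/d\ge2/K$ to $\mu\sum x_kx_k^\top$. On $\Pi$, they contribute at least
$$
\mu hL^2(1-\cos\alpha)\ge L^2\alpha^2/108\ge2/K .
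$$
So the criterion holds for every choice of the signs. We write $u_j^\perp$ for $u_j$ rotated through $\pi/2$.

### C.2 The Terms $\gamma^2\sqrt\kappa\,\ell/\mu$ and $\gamma\sigma\sqrt K\,\ell$

Let the features be deterministic, and let the $s_k$ be i.i.d. centered Gaussian on $\Pi$ with covariance $(\gamma^2/4)I_2$. This is admissible, because $\mathbb Ee^{\|s_k\|^2/\gamma^2}=2$. The posterior law of the path $(w_k)$ is Gaussian. On paths $\Delta$ in $\Pi$ with $\Delta_0=0$, its precision form is
$$
\mathcal Q(\Delta)=\frac4{\gamma^2}\sum_{k\le t}\|\Delta_k-\Delta_{k-1}\|^2+\frac1{\sigma^2}\sum_{k\le t}(x_k^\top\Delta_{k-1})^2 .
$$
The posterior variance of a linear functional $f$ is $\sup_\Delta f(\Delta)^2/\mathcal Q(\Delta)$. So if $\|\Delta_t\|=1$, the posterior variance of $\Delta_t^\top w_t$ is at least $1/\mathcal Q(\Delta)$. Among intervals of a given length, the one centered at the mean has the largest Gaussian mass. By (6),
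$$
\mathcal M_t^{\rm det}\ge\frac{\ell}{4\mathcal Q(\Delta)} . \tag{7}
$$

First use the rotating design with all signs $+1$. Number the last $m=\lceil1/\alpha\rceil$ blocks $1,\dots,m$. Let $\Delta$ vanish before them and equal $(j/m)u_j^\perp$ at the end of block $j$. It moves linearly in phases 1 and 2 and is constant in phase 3. Then $x_k^\top\Delta_{k-1}=0$ for all $k$, and $\Delta$ moves by at most $1/m+\alpha\le2\alpha$ per block. Hence
$$
\mathcal Q(\Delta)\le\frac{8m\alpha^2}{\gamma^2h}\le\frac{16\alpha}{\gamma^2h},
\qquad\text{and so}\qquad
\mathcal M_t^{\rm det}\gtrsim\frac{\gamma^2\sqrt\kappa\,\ell}{\mu}. \tag{8}
$$

Next let $n_*=\sigma\sqrt K/\gamma$, so that $\gamma\sigma\sqrt K\ell=\gamma^2\ell n_*$. If $n_*<d$, this is at most $\gamma^2\ell/\mu$ and (8) suffices. Otherwise choose a multiple $n$ of $d$ in $[n_*/2,n_*]$. Use the cyclic design, and let $\Delta$ grow linearly from $0$ to $e_1$ over the last $n$ steps. Then
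$$
\mathcal Q(\Delta)\le\frac4{n\gamma^2}+\frac{8n}{K\sigma^2}\le\frac{16}{\gamma\sigma\sqrt K},
$$
and (7) gives $\mathcal M_t^{\rm det}\gtrsim\gamma\sigma\sqrt K\,\ell$.

### C.3 The Term $\gamma\sigma\sqrt{Kd\ell}$

We use Assouad's method. Now let $n_*=(\sigma/\gamma)\sqrt{dK/(8\ell)}$, so the target has order $\gamma^2\ell n_*$. By (8) we may again assume $n_*\ge d$, and we choose a multiple $n$ of $d$ in $[n_*/2,n_*]$.

Use the cyclic design. Let $\theta$ be $\mathcal F_0$-measurable and uniform on $\{\pm d^{-1/2}\}^d$. The concept is zero until time $t-n$, and $w_{t-n+k}=W_k\theta$. Here $W$ is an independent Gaussian random walk with step variance $\gamma^2/4$. This stream is admissible.

Consider the event
$$
\frac{\sqrt\ell}2<\frac{2|W_n|}{\gamma\sqrt n}\le\sqrt\ell,\qquad\max_{k\le n}\Big|W_k-\frac knW_n\Big|\le\frac{\gamma\sqrt n}2 .
$$
The two conditions are independent. By the tail bound for the maximum of a Brownian bridge, the second has probability at least $1-2e^{-2}>1/2$. So by (6) the event has probability greater than $14\delta$. On it, $\max_k|W_k|\le\gamma\sqrt{n\ell}$.

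Fix such a path $W$ and reveal it to the estimator. Each coordinate of $\theta$ is observed separately in Gaussian noise, with total squared signal-to-noise ratio at most
$$
\frac nd\cdot\frac{a^2\gamma^2n\ell}{d\sigma^2}=\frac{n^2}{n_*^2}\le1 .
$$
Let $\Phi$ be the standard normal distribution function. Any estimator misses the sign of each coordinate of $w_t$ with probability at least $\Phi(-1)>1/7$. Hence, with probability at least $1/14$, it misses at least $d/14$ signs. In that case its squared error is at least $W_n^2/14>\gamma^2n\ell/224$. The overall probability exceeds $\delta$, which proves the bound.

### C.4 The Term $\gamma^2\kappa/\mu$

We need martingales with small steps and a prescribed final law. The construction is a discrete form of Bass's embedding [19].

**Lemma 4.** *Let $\pi$ be a mean-zero law whose density is at least $1/B$ on an interval and zero outside it. There is a martingale $M_0=0,M_1,\dots,M_n$, driven by i.i.d. standard normals $g_1,\dots,g_n$, such that $M_n\sim\pi$ and*
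$$
\mathbb E\big[e^{n(M_i-M_{i-1})^2/B^2}\mid g_1,\dots,g_{i-1}\big]\le e .
$$

*Proof.* Let $F$ be the distribution function of $\pi$. Then $f=F^{-1}\circ\Phi$ is Lipschitz with constant $B/\sqrt{2\pi}$. Put $M_i=\mathbb E[f(n^{-1/2}\sum_kg_k)\mid g_1,\dots,g_i]$. Given the past, $M_i-M_{i-1}$ is a centered function of $g_i$ with Lipschitz constant $B/\sqrt{2\pi n}$. Let $g'$ be an independent copy of $g_i$. By Jensen's inequality, the expectation in the lemma is at most $\mathbb Ee^{(g_i-g')^2/(2\pi)}=(1-2/\pi)^{-1/2}<e$. ∎

**Construction.** Use the rotating design, and set
$$
m=\lfloor\alpha^{-2}\rfloor,\qquad\tau=\frac{\gamma\sqrt h}4,\qquad\rho=\frac{\tau}{4\alpha},\qquad c=\cos\alpha .
$$
Then $c^m\ge1-m\alpha^2/2\ge1/2$. Number the last $m$ blocks $1,\dots,m$. Before them, the concept is zero and the signs are $+1$.

By Lemma 4, take a martingale $H_0,\dots,H_{mh}$ with $H_{mh}$ uniform on $[-\rho,\rho]$. It satisfies $|H_i|\le\rho$. Its steps satisfy the drift condition of Definition 1 with constant $2\rho/\sqrt{mh}\le\gamma/2$. Block $j$ proceeds as follows.

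1. In phase 1, the drift consists of the next $h$ steps of $H$, each multiplied by $c^{-(j-1)}u_{j-1}^\perp$. Put $p_j=c^{-(j-1)}H_{jh}$. Then $|p_j|\tan\alpha\le2\rho\cdot2\alpha=\tau$.

2. Let $\pi_j$ be the law of $U-\zeta p_j\tan\alpha$ for this value of $p_j$, where $U$ is uniform on $[-\tau,\tau]$ and $\zeta$ is an independent fair sign. This law satisfies Lemma 4 with $B=4\tau=\gamma\sqrt h$. In phase 2, the concept moves along $u_{j-1}$ by the corresponding $h$-step martingale, driven by fresh normals. Call the total displacement $Y_j$.

3. At the last step of phase 2, use fresh randomness to draw $(U_j,\zeta_j)$ from the conditional law of $(U,\zeta)$ given $U-\zeta p_j\tan\alpha=Y_j$. The sign $\zeta_j$ determines $u_j$. There is no drift in phase 3.

Let $\mathcal F_k$ be generated by all randomness used through step $k$. The features are then predictable, and every drift step satisfies Definition 1. By Section C.1 the stream belongs to $\mathcal C_t$.

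**The hidden component.** Condition on the entire martingale $H$ and on all earlier blocks. Then $Y_j\sim\pi_j$, so $(U_j,\zeta_j)$ has the law of $(U,\zeta)$ whatever the value of $p_j$. The pairs $(U_j,\zeta_j)$ are therefore i.i.d. and independent of $H$.

Let $o_j=\sum_{i\le j}U_iu_{i-1}$. The rotation satisfies
$$
u_{j-1}^\perp-\zeta_j\tan\alpha\;u_{j-1}=u_j^\perp/c .
$$
By induction, the concept in block $j$ equals $o_{j-1}+p_ju_{j-1}^\perp$ after phase 1. After phase 2 it equals
$$
o_{j-1}+p_ju_{j-1}^\perp+(U_j-\zeta_jp_j\tan\alpha)u_{j-1}=o_j+c^{-j}H_{jh}\,u_j^\perp .
$$
The noiseless label is thus $Lu_j^\top o_j$ in phase 3 and zero in the other phases. All features and labels are functions of the pairs $(U_j,\zeta_j)$ and the noise.

Given these variables, $w_t=o_m+c^{-m}H_{mh}u_m^\perp$ is uniform on a segment of length at least $2\rho$. So with probability at least $1/2$, every estimator satisfies
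$$
\|\hat w-w_t\|^2>\rho^2/4\gtrsim\gamma^2\kappa/\mu. \tag{9}
$$
This completes the proof of Theorem 3. ∎

## D Proof of Theorem 4

Let $\lambda=1-\nu$ and $\nu'=\min\{\nu,\mu\}$. We give one stream with squared error $\gtrsim\sigma^2dK\nu'$ and one with squared error $\gtrsim\gamma^2\kappa/\nu'$, each with probability at least $1/2$. The larger bound is at least the geometric mean of the two, which is the claim.

*Noise.* Use the cyclic design with Gaussian noise and no drift. The coordinates of the error are independent centered Gaussians. As $t\to\infty$, each variance tends to
$$
\frac{\sigma^2}{a^2}\cdot\frac{1-\lambda^d}{1+\lambda^d}\ge\frac{\sigma^2K\nu'}{32},
$$
because $1-\lambda^d\ge d\nu'/2$. The median of $\chi_d^2$ is at least $d/2$, which gives the first bound.

*Drift.* If $\nu\ge\mu$, use (9). Otherwise let $n=\lceil1/\nu\rceil$, and define $\phi\in(0,\pi/2)$ by $\sin\phi=\kappa^{-1/2}$.

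- At odd times, the features cycle through $\sqrt{16d/K}\,e_i$ for $i=1,\dots,d$. These alone satisfy the window criterion, with window $2d\lfloor1/(4\mu d)\rfloor$.
- At even times, the feature is $Le_1$ up to time $t-n$, and $L(\cos\phi\,e_1+\sin\phi\,e_2)$ afterwards.
- There is no noise. The drift is $s_k=\frac\gamma2g_ke_1$ for $t-2n<k\le t-n$, with $g_k$ i.i.d. standard normal, and zero otherwise.

Let $R_k$ now denote the Gram matrix formed with factor $\nu$. Up to time $t-n$ it is diagonal, and its first entry satisfies $r_k\gtrsim L^2$. By (5) with $\nu$ in place of $\mu$, the error is
$$
-\frac\gamma2\,R_t^{-1}e_1\sum_{t-2n<k\le t-n}\lambda^{t-k}r_kg_k .
$$
Since $\lambda^{2n}\gtrsim1$, the sum is Gaussian with variance $\gtrsim L^4/\nu$.

The only off-diagonal entries of $R_t$ are $(1,2)$ and $(2,1)$. For large $t$,
$$
(R_t)_{11}\le L^2,\qquad(R_t)_{12}\gtrsim\frac{L^2}{\sqrt\kappa},\qquad
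(R_t)_{22}\le\lambda^tL^2+\frac1K+\frac{16d\nu}{K(1-\lambda^{2d})}\le\frac{18}K .
$$
Therefore
$$
|(R_t^{-1})_{21}|\ge\frac{(R_t)_{12}}{(R_t)_{11}(R_t)_{22}}\gtrsim\frac{\sqrt\kappa}{L^2}.
$$
The second coordinate of the error is thus a centered Gaussian with variance $\gtrsim\gamma^2\kappa/\nu$. This gives the second bound. ∎

## E Proof of Theorem 5

Apply (4) to each of the $J^2$ copies and each of the $J+1$ values of $v$, with failure probability $\delta/(J^2(J+1))$. With probability at least $1-\delta$, every usable copy satisfies $\|\hat w_{t,c}-w_t\|\le r_c+\gamma q_c$. Then $(w_t,\gamma)$ is feasible, so the optimal $g$ is at most $\gamma$. Hence
$$
\|\check w_t-w_t\|\le2(r_c+\gamma q_c)\quad\text{for every usable }c. \tag{10}
$$

The rest is deterministic. Let $(\mu,K)$ be as in the theorem, and choose a grid value $\eta\in[\mu/(2L^2),\mu/L^2]$. Consider any grid value $\nu$ in the interval $[1/N,\ \mu/(320\kappa)]$. As in Section A.4, this copy is usable, and
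$$
v_c\le\max\{2\|S_t\|,\,2^{-J}/L^2\}\le80K\nu .
$$
The endpoints of the interval have ratio at least $2$. So every point of it is within a factor $2$ of a grid value in it. By (10),
$$
\|\check w_t-w_t\|^2\lesssim\min_{1/N\le\nu\le\mu/(320\kappa)}\Big\{\sigma^2K(d+\ell_J)\,\nu+\frac{\gamma^2\ell_J}{\nu}\Big\}.
$$
Clipping the unconstrained minimizer to the interval gives the three terms in the theorem. ∎
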